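# How Many Linear Features Make Nonlinear TD Learning Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy temporal difference (TD) learning converges when the approximator is linear, and it is a gradient flow when the environment is reversible. We ask whether a linear skip connection can take the place of reversibility. That is, which features Φ make TD on $\Phi w+g(\theta)$ stable for *every* nonlinear branch $g$? We answer this exactly. The features must make the stationary probability current vanish on the space of errors that they cannot detect. If they do, TD descends an explicit quadratic function of the value error, provided that the learning rate of the skip exceeds that of the branch by a factor of more than $\gamma^2\|\nabla g\|^2/(1-\gamma^2)$. This constant is optimal. If they do not, a one-parameter branch diverges from every initialization, at every learning rate of the skip. The least number of features is half the rank of the current matrix, which is always less than half the number of states. For fewer features we determine the best achievable rate of divergence, up to a factor depending only on $\gamma$. We also give a finite-sample guarantee for TD(0) on a single trajectory.

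## 1 Introduction

Two classical guarantees for on-policy TD learning rest on different mechanisms. With linear approximators, TD converges in every environment because its matrix is positive definite (Tsitsiklis and Van Roy, 1997). In reversible environments, TD is a gradient flow for every approximator because its matrix is symmetric (Ollivier, 2018).

Brandfonbrener and Bruna (2020) explored the ground between these cases. They showed that a homogeneous network with a linear skip connection returns infinitely often to an error comparable to that of linear TD. Separately, they traced divergence to the antisymmetric part of the TD matrix. They also asked for one analysis that would connect the convergent regimes.

In their work the skip connection is a baseline for accuracy. We ask whether it can also cancel the antisymmetric part, so that an arbitrary branch behaves as it would in a reversible environment. A skip with one feature for each of the $n$ states could plausibly do this by overpowering the branch. We show that fewer than $n/2$ features always suffice, and we find the exact number. Our contributions are as follows.

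1. We characterize the features that stabilize TD for every branch. With these features TD is a descent method, with no assumption on width, initialization, homogeneity or realizability. The linear and reversible regimes are special cases of the same argument.
2. We show that the least number of such features is half the rank of the probability current, and we quantify what can be achieved with fewer. We give explicit features for several classes of environments.
3. We find the sharp threshold for the learning rate of the skip. It is finite and does not depend on the environment, so two timescales are not needed.

## 2 Setup

### 2.1 The dynamics with a skip connection

Consider a Markov reward process on $n$ states with discount $\gamma\in(0,1)$ and value function $V^*$. Its transition matrix $P$ is irreducible and aperiodic, with stationary distribution $\mu$. We write $\langle x,y\rangle=x^TD_\mu y$, and use $\|\cdot\|$ and $^*$ for the associated norm and adjoint. Parameters carry the Euclidean norm $|\cdot|$. Set

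$$B=I-\gamma P,\qquad A=D_\mu B,\qquad q=1-\gamma^2,\qquad \eta_\gamma=\frac{\gamma^2}{1-\gamma^2}.$$

We study approximators

$$V(w,\theta)=\Phi w+g(\theta),\qquad w\in\mathbb R^m,\ \theta\in\mathbb R^d.$$

The *branch* $g$ is any $C^2$ map. The features are normalized so that $\Phi^TD_\mu\Phi=I$. Their span is $F$, and $\Pi$ is the orthogonal projection onto $F$. With $e=V-V^*$, the expected TD(0) dynamics are

$$\dot w=-\eta\,\Phi^TAe,\qquad \dot\theta=-\nabla g(\theta)^TAe. \tag{1}$$

The *rate* $\eta$ is a locally Lipschitz function of $\theta$ with $\inf\eta>0$. If $\eta$ is constant, then after rescaling $w$, (1) is ordinary TD with a single learning rate for the approximator $\sqrt\eta\,\Phi w+g(\theta)$.

We measure the speed of the branch by

$$\Lambda(\theta)=\max_{|a|=1}\|\nabla g(\theta)a\|.$$

It satisfies $\Lambda(\theta)^2\le\mathbb E_{s\sim\mu}|\nabla g_s(\theta)|^2$.

### 2.2 The symmetric and antisymmetric parts

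Let $S_A$ and $R_A$ be the symmetric and antisymmetric parts of $A$. The second is a multiple of the stationary probability current:

$$R_A(s,s')=-\tfrac\gamma2\big(\mu(s)P(s'|s)-\mu(s')P(s|s')\big).$$

Write $\|x\|_S^2=x^TS_Ax=\langle x,Bx\rangle$ and $\omega(x,y)=x^TR_Ay$. Stationarity gives $R_A\mathbf 1=0$ and $\|P\|\le1$ (Tsitsiklis and Van Roy, 1997, Lemma 1). From $\|x-Bx\|\le\gamma\|x\|$ we obtain

$$(1-\gamma)\|x\|^2\le\|x\|_S^2,\qquad \|Bx\|^2+q\|x\|^2\le2\|x\|_S^2. \tag{2}$$

### 2.3 The errors that the skip cannot detect

The skip weights are at rest exactly when the error lies in

$$E=\{u:\Phi^TAu=0\}=B^{-1}F^\perp .$$

Since $A$ is positive definite, $\mathbb R^n=F\oplus E$. The projection onto $F$ along $E$ is $G=\Phi(\Phi^TA\Phi)^{-1}\Phi^TA$, which sends a value function to its linear TD solution. We split the error as

$$e=f+u,\qquad f=Ge\in F,\qquad u=(I-G)e\in E.$$

## 3 TD with a symmetrizing skip connection

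A fast skip keeps the error close to $E$. We therefore measure irreversibility on $E$ alone.

**Definition 1 (Spin).** The *spin* left by the features is

$$\tau(F)=\max\{\omega(x,y):x,y\in E,\ \|x\|_S\le1,\ \|y\|_S\le1\}.$$

We call $F$ *symmetrizing* if $\tau(F)=0$.

Adding features shrinks $E$, so it never increases the spin. Our Lyapunov function, and our measure of the size of the TD update, are

$$L=\tfrac12\|u\|_S^2+\tfrac q2\|f\|^2,\qquad N=|\dot\theta|^2+q\eta\|f\|_S^2 .$$

Both are functions of $(w,\theta)$. The function $N$ vanishes exactly at the fixed points of (1), and (2) gives $|\dot w|^2\le2\eta N/q$.

**Theorem 1.** *Let $F$ be symmetrizing and let $g$ be any branch. Suppose that $\eta_\gamma\Lambda(\theta)^2\le\beta^2\eta(\theta)$ for all $\theta$, where $0<\beta<1$. Then every solution of (1) exists for all $t\geq0$, and the following hold.*

*(a) $\dot L\le-(1-\beta)N$. Consequently*

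$$\|e(t)\|^2\le\frac{6}{1-\gamma}\|e(0)\|^2,\qquad\int_0^\infty N\,dt\le\frac{L(0)}{1-\beta}.$$

*(b) The fixed points of TD are exactly the critical points of $L$, and every accumulation point of a solution is a fixed point. If $g$ is analytic, then either $(w,\theta)$ converges or $|\theta|\to\infty$.*

*(c) Suppose that for some $\lambda>0$ we have $|\nabla g(\theta)^TAx|\ge\lambda\|x\|_S$ for all $\theta$ and all $x\in E$. Then $V\to V^*$ exponentially fast.*

These are the guarantees that gradient flow has in supervised learning. For a $\Lambda$-Lipschitz branch, any constant rate $\eta>\eta_\gamma\Lambda^2$ qualifies. For a general branch, one can take $\eta=1+4\eta_\gamma\mathbb E_\mu|\nabla g_s(\theta)|^2$. The hypothesis in (c) is a uniform version of $[\Phi,\nabla g]$ having rank $n$. Unlike Theorem 3 of Brandfonbrener and Bruna (2020), it places no upper bound on the condition number of the tangent kernel.

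The proof is in Appendix A. Its main step is the following inequality, which holds for all features:

$$\dot L\le-N+2\gamma\Lambda|\dot\theta|\,\|f\|_S+\sqrt2\,\tau(F)\Lambda|\dot\theta|\,\|u\|_S. \tag{3}$$

The second term comes from the lag of the skip behind the branch, and a sufficient rate absorbs it. The third comes from the current, and symmetrizing features remove it. Inequality (3) uses only the chain rule. It therefore also holds almost everywhere along absolutely continuous solutions for ReLU networks, whose backpropagation Jacobians obey the chain rule along such curves (Bolte and Pauwels, 2021).

**Remark 1 (The two classical regimes).** Suppose that $g$ takes its values in a subspace $H\supseteq F$. Then it is enough for $\omega$ to vanish on $E\cap H$. In this case $V^*$ is replaced by the linear TD solution in $H$, and $E$ by $E\cap H$ (Appendix A.3). Taking $g=0$ and $H=F$ recovers the convergence of linear TD in every environment. Taking $F=0$ and $H=\mathbb R^n$ recovers the reversible case.

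## 4 How the features interact with the environment

Let $m^*=\frac12\operatorname{rank}R_A$. Write the nonzero eigenvalues of $S_A^{-1}R_A$ as $\pm i\tau_1,\dots,\pm i\tau_{m^*}$, with $\tau_1\ge\dots\ge\tau_{m^*}>0$. Put $\tau_j=0$ for $j>m^*$.

**Theorem 2.** *Fix an environment and $\Lambda>0$, and consider all branches with $\sup_\theta\Lambda(\theta)\le\Lambda$.*

*(a) There is a constant rate that keeps $V$ bounded for all such branches and all initial conditions if and only if $F$ is symmetrizing.*

*(b) $\min_{\dim F=m}\tau(F)=\tau_{m+1}$. In particular, the least number of features with the property in (a) is $m^*$.*

*(c) For $m<m^*$, define the best guaranteed growth exponent*

$$\chi_m=\inf_{\dim F=m,\ \eta}\ \ \sup_{g,\,w(0),\,\theta(0)}\ \ \limsup_{t\to\infty}\frac{\log\|e(t)\|}{t},$$

*where $\eta$ ranges over constant rates. Then*

$$\frac{1-\gamma}{4+\eta_\gamma}\,\Lambda^2\tau_{m+1}^2\ \le\ \chi_m\ \le\ \Lambda^2\tau_{m+1}^2 .$$

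The proof, in Appendix B, combines (3) with the first example of Section 5. The factor of one half has a geometric explanation. The form $\omega$ splits into $m^*$ planes of rotation, and a spiral needs both dimensions of a plane. One feature per plane therefore suffices.

The number $m^*$ depends on neither the rewards nor the discount. Since $R_A\mathbf 1=0$, it is at most $\lfloor(n-1)/2\rfloor$, and the lazy directed cycle attains this bound.

### 4.1 Explicit features

**Proposition 1.**

*(a) Suppose that an involution $\iota$ of the states satisfies $\mu(s)P(s'|s)=\mu(\iota s')P(\iota s|\iota s')$ for all $s,s'$. Then the space of odd functions, $\{v:v\circ\iota=-v\}$, is symmetrizing.*

*(b) Suppose that a set $\mathcal C$ of states meets every pair at which detailed balance fails. Then the successor features $(I-\gamma P)^{-1}\mathbf 1_s$, for $s\in\mathcal C$, span a symmetrizing space.*

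*(c) If $n=3$, any single nonzero feature with $\mu$-mean zero is symmetrizing.*

*(d) For arbitrary features, $\tau(F)\le\sqrt{\eta_\gamma}\,\|(I-\Pi)P\|$.*

The condition in (a) is skew detailed balance (Turitsyn et al., 2011). It describes systems that are reversible up to a flip of velocities. For these systems the space $F$ can be written down without knowing the transition probabilities. Part (b) uses columns of the successor representation (Dayan, 1993). Part (c) shows that one feature repairs the three-state counterexample of Tsitsiklis and Van Roy. Part (d) shows that any features which approximate one-step expectations well leave little spin.

### 4.2 Extension to $k$-step returns and to sampling

For $k$-step returns, replace $(\gamma,P)$ by $(\gamma^k,P^k)$ throughout. The threshold for the rate falls to $\gamma^{2k}/(1-\gamma^{2k})$. The features of Proposition 1(a) work for all $k$ at once.

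The guarantee also survives sampling. Along one trajectory $s_0,s_1,\dots$, let $\delta_k$ be the TD error and update

$$w_{k+1}=w_k+\alpha\eta\,\delta_k\Phi_{s_k}^T,\qquad\theta_{k+1}=\theta_k+\alpha\,\delta_k\nabla g_{s_k}(\theta_k).$$

**Theorem 3.** *Let $F$ be arbitrary, and let $g$, $\nabla g$ and $\nabla^2g$ be bounded. Put $\Lambda=\sup_\theta\Lambda(\theta)$ and $K=\sup_\theta\|(I-\Pi)(g(\theta)-V^*)\|$, and fix a constant rate $\eta\ge4\eta_\gamma\Lambda^2$. There are $C,\alpha_0>0$, depending on these data, the environment and the initial parameters, such that for all $0<\alpha\le\alpha_0$ and $T\ge1$,*

$$\frac1T\sum_{k<T}\mathbb E\,N(w_k,\theta_k)\le C\Big(\frac1{\alpha T}+\alpha\Big)+16\,\tau(F)^2\Lambda^2K^2 .$$

With symmetrizing features and $\alpha\asymp T^{-1/2}$, this is the $O(T^{-1/2})$ stationarity rate familiar from nonconvex stochastic gradient descent. The last term bounds the cost of using inexact features. The proof is in Appendix D.

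## 5 Divergent examples

Neither hypothesis of Theorem 1 can be removed. If any spin remains, we can hide a spiral inside $E$, where the skip never responds to it.

**Proposition 2.** *Let $\tau=\tau(F)>0$.*

*(a) For every reward and every $\Lambda>0$ there is an analytic one-parameter branch with $\Lambda(\theta)\le\Lambda$ such that, for every rate and every initial condition,*

$$\liminf_{t\to\infty}\frac{\log\|e(t)\|}{t}\ge\frac{(1-\gamma)\Lambda^2\tau^2}{4+\tau^2}.$$

*(b) For every $h>2$ there are a reward and a two-parameter branch, positively homogeneous of degree $h$, such that for every rate, (1) has a periodic orbit on which $V$ is not constant.*

With $F=0$, part (a) gives divergence in every irreversible environment. This removes the assumption of a non-real eigenvalue from the divergence claim in Proposition 1 of Brandfonbrener and Bruna (2020). Part (b) shows that $m^*$ features are needed for convergence even within their residual-homogeneous class.

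The second example shows that the constant $\eta_\gamma$ is exact.

**Proposition 3.** *Let $\gamma\in(0,1)$ and let $0<\eta<\eta_\gamma$ be constant. There are an environment with zero reward, a symmetrizing $F$ of the minimal dimension $m^*$, and a smooth one-parameter branch with $\Lambda(\theta)\equiv1$, such that $\|V\|\to\infty$ exponentially fast from a nonempty open set of initial conditions.*

In this example, TD on the branch alone is a gradient flow. The divergence is caused by the lag of the skip. Both constructions are in Appendix C.

## 6 Related work

### 6.1 Guarantees for particular nonlinear models

Guarantees for nonlinear TD in irreversible environments usually restrict or regularize the model. One line of work treats wide networks near initialization (Cai et al., 2019; Agazzi and Lu, 2022). Gallici et al. (2024) use layer normalization and weight decay. Settai et al. (2026) prove last-iterate convergence for noisy, regularized mean-field networks when relaxation dominates the motion of the target. Li et al. (2026) analyze feature learning in a constructed family of environments. Theorem 1 leaves the branch arbitrary and adds no regularizer. Its conditions fall on the skip.

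### 6.2 Algorithms with two timescales

Maei et al. (2009) add auxiliary weights and descend a different objective. Chung et al. (2019) train a representation slowly on a surrogate loss beneath a fast linear learner. Tang and Munos (2023) study TD with an infinitely fast linear head, and prove descent of the value error for reversible chains. We keep the semi-gradient update in both branches and use a finite ratio of rates. The general form of $L$, a slow energy plus a tracking error, is standard in singular perturbation theory (Saberi and Khalil, 1984).

### 6.3 Connections to numerical linear algebra

The idea that solving a small subproblem can make a nonsymmetric linear system nearly symmetric appears in Xu (1992). Closest to our choice of features are Spillane and Szyld (2024). They accelerate GMRES by deflating the leading eigenvectors of the pencil $(R_A,S_A)$, using two real vectors for each conjugate pair. We need only one.

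The numbers $\pm\arctan\tau_j$ are phases of $A$ in the sense of Wang et al. (2020). The formula in Theorem 2(b) is a real, symplectic form of phase interlacing; see also Zhao et al. (2022). We do not claim that linear algebra as new. Our contribution is its equivalence with the stability of nonlinear TD, together with the sharp rate.

## 7 Discussion

For TD learning, irreversibility has an exact price in linear features. With $\frac12\operatorname{rank}R_A$ suitable features, TD is a descent method for every branch. With fewer, some branch diverges whatever the features are.

There are three limitations. First, $m^*$ can be of order $n$, and symmetrizing features generally depend on $P$. In large problems, Proposition 1(d) and Theorem 3 are the more usable statements. Second, as in supervised learning, descent leads to critical points, which need not be global minima. Third, $\eta_\gamma$ is a worst-case threshold, and a given environment may allow a slower skip. A natural next step is to learn features with small spin from data while TD is running.

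## Appendix A. TD with a symmetrizing skip connection

### A.1 The descent inequality

**Lemma 1.** *For all $v\in\mathbb R^n$ and $f\in F$:*

*(i) $\|(I-G)v\|_S\le\sqrt2\,\|(I-\Pi)v\|$;*

*(ii) $\|G(I-\Pi)\|\le\gamma/\sqrt q$ and $\|G\|\le1/\sqrt q$;*

*(iii) the vector $c(f)=Bf-qG^*f$ satisfies $\|c(f)\|\le2\gamma\|f\|_S$.*

*Proof.* Let $\bar v=(I-G)v$, so that $B\bar v\perp F$.

(i) Since $\bar v-(I-\Pi)v\in F$, we have $\|\bar v\|_S^2=\langle(I-\Pi)v,B\bar v\rangle$. By (2), $\|B\bar v\|\le\sqrt2\|\bar v\|_S$, and the claim follows.

(ii) This is the usual Pythagorean argument for linear TD. If $v\perp F$, then $\Pi B\bar v=0$ reads $-Gv=\gamma\Pi P\bar v$. Hence $\|Gv\|^2\le\gamma^2(\|v\|^2+\|Gv\|^2)$, which is the first bound. The second follows from $G=\Pi+G(I-\Pi)$, Cauchy–Schwarz, and $1+\gamma^2/q=1/q$.

(iii) Since $G\Pi=\Pi$, we have $\Pi G^*f=f$. Therefore

$$c(f)=\gamma(h-Pf),\qquad\text{where } h=\gamma f-\frac q\gamma(I-\Pi)G^*f .$$

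The two terms of $h$ are orthogonal, so (ii) gives $\|h\|^2\le\gamma^2\|f\|^2+q\|f\|^2=\|f\|^2$. Also $\Pi h=\gamma f$. The parallelogram law and the inequality $\|a+b\|^2\ge4\langle a,b\rangle$ now give

$$\begin{aligned}\|h-Pf\|^2&=2\|h\|^2+2\|Pf\|^2-\|h+Pf\|^2\\&\le4\|f\|^2-\|\gamma f+\Pi Pf\|^2\\&\le4\|f\|^2-4\gamma\langle f,Pf\rangle=4\|f\|_S^2.\qquad\square\end{aligned}$$

Parts (i) and (ii) give the upper bound in

$$\frac{1-\gamma}4\|e\|^2\le L\le\frac32\|e\|^2. \tag{4}$$

The lower bound follows from $\|e\|^2\le2\|u\|^2+2\|f\|^2$, (2), and $q\ge1-\gamma$.

**Lemma 2.** *Inequality (3) holds for every $F$, $g$ and $\eta$. If $\eta_\gamma\Lambda^2\le\beta^2\eta$, then*

$$\dot L\le-(1-\beta)N+\sqrt2\,\tau(F)\Lambda|\dot\theta|\,\|u\|_S. \tag{5}$$

*Proof.* Regard $L$ as a function of $e$, and again write $\bar v=(I-G)v$. The derivative of $L$ in the direction $v$ is

$$dL[v]=\bar v^TS_Au+q\langle Gv,f\rangle .$$

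We have $\bar v^TS_Au=\langle\bar v,Bu\rangle-\omega(\bar v,u)$. Also $\langle\bar v,Bu\rangle=\langle v,Bu\rangle$, because $Bu\perp F$. Thus

$$dL[v]=\langle v,Be\rangle-\langle v,c(f)\rangle-\omega(\bar v,u). \tag{6}$$

By (1), $\dot e=-\eta\Pi Bf+\nabla g\,\dot\theta$. The first summand lies in $F$, so it contributes $-q\eta\langle\Pi Bf,f\rangle=-q\eta\|f\|_S^2$ to $\dot L$.

For the second summand, $v=\nabla g\,\dot\theta$, we have $\langle v,Be\rangle=-|\dot\theta|^2$ and $\|v\|\le\Lambda|\dot\theta|$. By Lemma 1,

$$|\langle v,c(f)\rangle|\le2\gamma\Lambda|\dot\theta|\,\|f\|_S,\qquad|\omega(\bar v,u)|\le\sqrt2\,\tau(F)\Lambda|\dot\theta|\,\|u\|_S .$$

This proves (3). Finally, $\gamma\Lambda\le\beta\sqrt{q\eta}$ implies $2\gamma\Lambda|\dot\theta|\,\|f\|_S\le\beta N$, which proves (5). $\square$

### A.2 Proof of Theorem 1

(a) On the maximal interval of existence, the claims follow from (5) with $\tau(F)=0$, together with (4). Since $\int|\dot\theta|^2dt$ is finite, $\theta$ is bounded on bounded time intervals. So is $w$, because $e$ is bounded. Hence the solution is global.

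(b) When $\tau(F)=0$, the formulas for $dL$ give

$$\nabla_wL=q\Phi^TD_\mu f,\qquad\nabla_\theta L=-\dot\theta-\nabla g^TD_\mu c(f).$$

Thus $\nabla L=0$ if and only if $f=0$ and $\dot\theta=0$, that is, $N=0$. The set of accumulation points of a solution is invariant under the flow, and $L$ is constant on it. By (a), $N=0$ there.

Now let $g$ be analytic and write $X=(w,\theta)$. If $|\theta|\not\to\infty$, then $X$ has an accumulation point $X_\infty$, and $L$ decreases to $L_\infty=L(X_\infty)$. If $L$ reaches $L_\infty$ in finite time, then $N=0$ from then on and we are done.

Otherwise we use the Łojasiewicz argument (see Absil et al., 2005). The Łojasiewicz inequality states that, for some $a\in(0,1)$ and $C$, we have $|L-L_\infty|^{1-a}\le C|\nabla L|$ in a ball around $X_\infty$. In this ball both $|\nabla L|$ and $|\dot X|$ are $O(\sqrt N)$. Hence (a) gives

$$|\dot X|\le-C'\frac d{dt}(L-L_\infty)^a$$

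there. Start from a time at which $X$ is close to $X_\infty$ and $L$ is close to $L_\infty$. The inequality shows that the remaining path is too short to leave the ball, and has finite length. So $X\to X_\infty$.

(c) We have $\nabla g^TAu=-\dot\theta-\nabla g^TAf$. By (2) and the hypothesis on the rate,

$$\lambda\|u\|_S\le|\dot\theta|+\sqrt2\Lambda\|f\|_S\le(1+\sqrt2/\gamma)\sqrt N .$$

Also $q\|f\|^2\le N/((1-\gamma)\inf\eta)$. Thus $L\le CN$, and (a) gives exponential decay. $\square$

### A.3 Proof of Remark 1

Let $\Pi_H$ be the orthogonal projection onto $H$, and put $P_H=\Pi_HP|_H$. Let $V_H\in H$ solve $\Pi_HB(V_H-V^*)=0$. For $v,V\in H$,

$$\langle v,B(V-V^*)\rangle=\langle v,(I-\gamma P_H)(V-V_H)\rangle .$$

So (1) is the same system on the Hilbert space $H$, with data $(P_H,V_H)$. The arguments above use only $\|P\|\le1$, and $\|P_H\|\le1$ as well. $\square$

## Appendix B. The number and choice of features

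### B.1 Proof of Theorem 2

(a) Sufficiency is Theorem 1(a). Necessity is Proposition 2(a).

(b) By the real normal form of an antisymmetric matrix, there is an $S_A$-orthonormal basis that contains pairs $x_j,y_j$, for $j\le m^*$, with $\omega(x_j,y_j)=\tau_j$. All other pairings of basis vectors under $\omega$, apart from those forced by antisymmetry, are zero.

For $m\le m^*$, take $F=\operatorname{span}(x_1,\dots,x_m)$. Then $E$ is spanned by the vectors $y_j-\tau_jx_j$ for $j\le m$, together with the basis vectors outside the first $m$ pairs. The vectors $y_j-\tau_jx_j$ pair to zero under $\omega$ with all of $E$, and they are $S_A$-orthogonal to the remaining planes. Hence $\tau(F)=\tau_{m+1}$. For $m>m^*$, add arbitrary features to this space with $m=m^*$.

For the lower bound, let $\dim F=m<m^*$. The complex span of $x_j+iy_j$, for $j\le m+1$, has dimension $m+1$. The space $E+iE$ has complex codimension $m$. So the two share a nonzero vector

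$$x+iy=\sum_{j\le m+1}c_j(x_j+iy_j),\qquad x,y\in E.$$

Expanding gives $\omega(x,y)=\sum_j\tau_j|c_j|^2$ and $\|x\|_S^2+\|y\|_S^2=2\sum_j|c_j|^2$. Therefore

$$\tau_{m+1}\sum_j|c_j|^2\le\omega(x,y)\le\tau(F)\|x\|_S\|y\|_S\le\tau(F)\sum_j|c_j|^2 .$$

(c) For the upper bound, take an optimal $F$ and $\eta=4\eta_\gamma\Lambda^2$. Apply (5) with $\beta=\frac12$ and maximize over $|\dot\theta|$:

$$\dot L\le-\tfrac12|\dot\theta|^2+\sqrt2\,\tau_{m+1}\Lambda|\dot\theta|\,\|u\|_S\le\tau_{m+1}^2\Lambda^2\|u\|_S^2\le2\tau_{m+1}^2\Lambda^2L .$$

Grönwall's inequality and (4) give the upper bound. The lower bound follows from Proposition 2(a), since $\tau_{m+1}^2\le\tau(F)^2\le\eta_\gamma$ by (b) and Proposition 1(d). $\square$

### B.2 Proof of Proposition 1

For $u,u'\in E$, the vectors $z=Bu$ and $z'=Bu'$ range over $F^\perp$, and

$$2\omega(u,u')=\langle B^{-1}z,z'\rangle-\langle z,B^{-1}z'\rangle. \tag{7}$$

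So $F$ is symmetrizing if and only if the form $\langle B^{-1}z,z'\rangle$ is symmetric on $F^\perp$.

(a) Summing the hypothesis over $s'$ gives $\mu\circ\iota=\mu$. So $Uv=v\circ\iota$ is a self-adjoint involution, and the hypothesis says that $P^*=UPU$. The space $F^\perp$ consists of the even functions. For these,

$$\langle B^{-1}z,z'\rangle=\langle z,UB^{-1}Uz'\rangle=\langle z,B^{-1}z'\rangle .$$

(b) For $z,z'\in F^\perp$, the functions $v=(B^*)^{-1}z$ and $v'=(B^*)^{-1}z'$ vanish on $\mathcal C$. We have $\langle B^{-1}z,z'\rangle=\langle z,v'\rangle=v^TAv'$. This is symmetric, because $R_A(s,s')=0$ whenever $s,s'\notin\mathcal C$.

(c) Here $B\mathbf 1=(1-\gamma)\mathbf 1\perp F$, so the plane $E$ contains $\mathbf 1$. Since $\omega(\mathbf 1,\cdot)=0$, the form $\omega$ vanishes on this plane.

(d) Substitute $B^{-1}z=z+\gamma Pu$ and $B^{-1}z'=z'+\gamma Pu'$ in (7). Since $z,z'\perp F$,

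$$2\omega(u,u')\le\gamma\|(I-\Pi)P\|\,\big(\|u\|\|z'\|+\|z\|\|u'\|\big).$$

By Cauchy–Schwarz and (2), the last factor is at most $2\|u\|_S\|u'\|_S/\sqrt q$. $\square$

## Appendix C. Divergence constructions

### C.1 Proof of Proposition 2

Choose $x,y\in E$ attaining $\tau$. They are $S_A$-orthonormal, since otherwise orthonormalizing them would increase $\omega(x,y)$. Let $v(\varphi)=x\cos\varphi+y\sin\varphi$. Then $v$ and $v'$ are $S_A$-orthonormal, and

$$\langle v,Bv\rangle=1,\qquad\langle v',Bv\rangle=-\tau. \tag{8}$$

(a) We adapt the spiral of Tsitsiklis and Van Roy (1997). Set

$$g(\theta)=V^*+\rho(\theta)\,v(\varphi(\theta)),\qquad\rho=\sqrt{\kappa(1+\theta^2)},\qquad\varphi=\frac2\tau\operatorname{arsinh}\theta,$$

where $\kappa=(1-\gamma)\Lambda^2\tau^2/(4+\tau^2)$. Then

$$\|g'\|_S^2=\rho'^2+\rho^2\varphi'^2\le\kappa(1+4/\tau^2)=(1-\gamma)\Lambda^2,$$

so $\|g'\|\le\Lambda$ by (2).

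Here $u=\rho v$ and $f=\Phi w$. Hence $\frac d{dt}\|f\|^2=-2\eta\|f\|_S^2$, so $f$ is bounded and $\dot\theta$ grows at most linearly in $\theta$. The solution is therefore global, and $f\to0$. By (8),

$$\dot\theta=\tau\rho^2\varphi'-\rho\rho'-\langle g',Bf\rangle\ge\kappa\big(2\sqrt{1+\theta^2}-\theta\big)-2\Lambda\|f\| .$$

Thus $\frac d{dt}\operatorname{arsinh}\theta\ge\kappa-o(1)$, and $\|u\|_S=\rho\ge e^{(\kappa-o(1))t}$. The claim follows from (4).

(b) Choose $V^*$ with $\langle V^*,Bx\rangle=4$ and $\langle V^*,By\rangle=0$. It is the value function of the reward $r(s,s')=(BV^*)(s)$. Put

$$a(\varphi)=\langle V^*+v,Bv\rangle=1+4\cos\varphi,\qquad b(\varphi)=1-\tfrac12\cos\varphi .$$

Then $\int_0^{2\pi}ab=0$. For small $\epsilon>0$, define

$$\rho(\varphi)^2=1-2h\epsilon\int_0^\varphi ab,\qquad\psi(\varphi)=\int_0^\varphi\frac{\sqrt{\epsilon\tau b-\rho'^2}}{\rho}.$$

The function $\rho$ is $2\pi$-periodic and $\rho'=O(\epsilon)$, so $\psi$ is smooth with $\psi'>0$. The number $\psi(2\pi)$ is continuous in $\epsilon$ and tends to zero with it. Choose $\epsilon$ so that $2\pi/\psi(2\pi)$ is an integer.

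Then $\Theta=\rho\,(\cos\psi,\sin\psi)$ is a closed curve that meets every ray from the origin at one point, transversally. Define

$$g(\lambda\Theta(\varphi))=\lambda^h\big(V^*+v(\varphi)\big),\qquad\lambda\ge0 .$$

This map is homogeneous of degree $h$ and smooth away from the origin. It is $C^2$ because $h>2$.

Let $w=0$ and $\theta=\Theta(\varphi)$, with $\dot\varphi=1/(\epsilon b)$. Then $e=v\in E$, so the first equation of (1) holds. We test the second against the basis $\Theta,\Theta'$. Euler's identity, (8), and $|\Theta'|^2=\epsilon\tau b$ give

$$\Theta\cdot\dot\theta=-ha=-\langle\nabla g\,\Theta,Be\rangle,\qquad\Theta'\cdot\dot\theta=\tau=-\langle\nabla g\,\Theta',Be\rangle .$$

So this is a periodic solution, and $V=V^*+v(\varphi)$ is not constant on it. $\square$

### C.2 Proof of Proposition 3

*The environment.* Take the states $\mathbb Z_M\times\{1,2\}$, with $M$ odd. With probability $1-\epsilon$ the chain moves from $(s,j)$ to $(s+1,j)$. Otherwise it jumps to a uniformly random state. Then $\mu$ is uniform.

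Let $F$ be the space of functions that are odd in $s$. It is symmetrizing by Proposition 1(a), and $\dim F=M-1$. Because $M$ is odd, the kernel of $R_A$ consists of the functions that are constant on each cycle. So $\operatorname{rank}R_A=2(M-1)$ and $\dim F=m^*$.

Identify a function $v$ with the complex function $v(\cdot,1)+iv(\cdot,2)$ on $\mathbb Z_M$. For $\xi\in(0,\pi)$ a multiple of $2\pi/M$, let $\mathsf s(s)=2\sin\xi s$ and $\mathsf c(s)=2\cos\xi s$. The vectors $\mathsf s,i\mathsf s,\mathsf c,i\mathsf c$ are orthonormal. Their span $W$ and its orthogonal complement are invariant under $B$ and $\Pi$. For $z_1,z_2\in\mathbb C$,

$$B(z_1\mathsf s+z_2\mathsf c)=(az_1+bz_2)\,\mathsf s+(az_2-bz_1)\,\mathsf c,$$

where $a=1-\gamma(1-\epsilon)\cos\xi$ and $b=\gamma(1-\epsilon)\sin\xi$.

Put $\nu=b/a$. As $\epsilon\to0$ and $\cos\xi\to\gamma$, we have $\nu^2\to\eta_\gamma$. Fix $M$, $\xi$ and $\epsilon>0$ so that $\nu^2>\eta$.

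*The branch.* For a small $p>0$ to be chosen, let $g(\theta)=\Gamma(\theta)\mathsf c$, where

$$\Gamma=e^{(p+i)\varphi},\qquad\theta=\frac{\sqrt{1+p^2}}p\,e^{p\varphi},\qquad\varphi\ge0 .$$

This is a logarithmic spiral parametrized by arc length. Extend it to all $\theta\in\mathbb R$ as a smooth curve of unit speed. Then $\Lambda(\theta)\equiv1$.

*The dynamics.* Let $z\mathsf s$ be the component of $\Phi w$ in $W$. The other components of $\Phi w$ affect neither $z$ nor $\theta$, and (1) gives

$$\dot z=-\eta(az+b\Gamma),\qquad\dot\theta=-\operatorname{Re}\big[\overline{\Gamma'}\,(a\Gamma-bz)\big].$$

While $\varphi>0$, set $\zeta=(az+b\Gamma)/\Gamma$. Then $a\Gamma-bz=(a+\nu b-\nu\zeta)\Gamma$ and $d\theta/d\varphi=|(p+i)\Gamma|$. Hence

$$\dot\varphi=\Omega_p(\zeta):=\operatorname{Re}\frac{\nu\zeta-a-\nu b}{p+i},\qquad\dot\zeta=-\eta a\zeta+(p+i)\,\Omega_p(\zeta)\,(b-\zeta).$$

The equation for $\zeta=\zeta_1+i\zeta_2$ is autonomous and depends smoothly on $p$, including at $p=0$. There $\Omega_0=\nu\zeta_2$, and

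$$\dot\zeta_1=-\eta a\zeta_1+\nu\zeta_2^2,\qquad\dot\zeta_2=\zeta_2\big(\nu(b-\zeta_1)-\eta a\big).$$

Since $\eta<\nu^2$, this system has the equilibrium

$$\zeta_1=b(1-\eta/\nu^2)>0,\qquad\zeta_2=\sqrt{\eta a\zeta_1/\nu}>0 .$$

The Jacobian there has trace $-\eta a<0$ and determinant $2\nu^2\zeta_2^2>0$. So the equilibrium is a hyperbolic sink at which $\Omega_0>0$.

By the implicit function theorem, the sink persists for small $p>0$. It has a forward invariant open neighborhood on which $\Omega_p\ge c>0$. The initial conditions with $\varphi>0$ and $\zeta$ in this neighborhood form a nonempty open set. From each of them $\varphi(t)\ge ct$, and so $\|V\|\ge|\Gamma|\ge e^{pct}$. $\square$

## Appendix D. Proof of Theorem 3

We use the Poisson equation method (Benveniste et al., 1990). Throughout, constants do not depend on $k$ or on $\alpha\le1$.

The transitions $\xi_k=(s_k,s_{k+1})$ form a finite irreducible Markov chain, with kernel $\mathcal Q$ and stationary law $\mu(s)P(s'|s)$. With $X=(w,\theta)$, write the update as $X_{k+1}=X_k+\alpha\Delta(X_k,\xi_k)$. The stationary mean of $\Delta(X,\cdot)$ is the vector field (1).

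Put $W=1+|w|$. Then $\Delta=O(W)$. The derivative in $X$ of its $w$-component is $O(1)$, and that of its $\theta$-component is $O(W)$.

Let $\Psi$ be either $1+|w|^4$ or $L$, and set $H(X,\xi)=\nabla\Psi(X)\cdot\Delta(X,\xi)$. In both cases

$$\nabla^2\Psi=O(W^2),\qquad H=O(W^4),\qquad\nabla_XH=O(W^3).$$

The stationary mean of $H(X,\cdot)$ is $\dot\Psi(X)$, the derivative of $\Psi$ along (1). Let $\hat H(X,\cdot)$ be the mean-zero solution of

$$\hat H-\mathcal Q\hat H=H-\dot\Psi .$$

It is a fixed linear function of $H(X,\cdot)$, so it satisfies the same bounds as $H$. Define $\tilde\Psi_k=\Psi(X_k)+\alpha\hat H(X_k,\xi_k)$. The point $X_{k+1}$ is determined by $\xi_0,\dots,\xi_k$, and $W=O(W_k)$ on the segment from $X_k$ to $X_{k+1}$. Taylor's formula therefore gives

$$\mathbb E[\tilde\Psi_{k+1}\mid\xi_0,\dots,\xi_k]=\tilde\Psi_k+\alpha\dot\Psi(X_k)+O(\alpha^2W_k^4). \tag{9}$$

First take $\Psi=1+|w|^4$. Since $g$ is bounded, $w\cdot\dot w\le-\eta(1-\gamma)|w|^2+C|w|$. Hence $\dot\Psi\le-c\Psi+C$ for some $c>0$. For small $\alpha$ we have $\frac12\Psi(X_k)\le\tilde\Psi_k\le2\Psi(X_k)$, and (9) gives

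$$\mathbb E\tilde\Psi_{k+1}\le(1-c\alpha/4)\,\mathbb E\tilde\Psi_k+C\alpha .$$

Thus $\sup_k\mathbb EW_k^4$ is bounded, uniformly over small $\alpha$.

Now take $\Psi=L$. Lemma 1(i) gives $\|u\|_S^2\le2K^2$. By (5) with $\beta=\frac12$,

$$\dot L\le-\tfrac14N+2\tau(F)^2\Lambda^2\|u\|_S^2\le-\tfrac14N+4\tau(F)^2\Lambda^2K^2 .$$

Take expectations in (9) and sum over $k<T$. We have $\mathbb E\tilde\Psi_0\le C$. Since $L\ge0$, the moment bound also gives $\mathbb E\tilde\Psi_T\ge-C\alpha$. Hence

$$\frac\alpha4\sum_{k<T}\mathbb EN(X_k)\le C+CT\alpha^2+4T\alpha\,\tau(F)^2\Lambda^2K^2 .$$

Dividing by $\alpha T/4$ proves the theorem. $\square$
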